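# Randomized Two-Obnoxious-Facility Location Games with Optional Preferences: A Square-Root Law in the Minimum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two obnoxious facilities must be placed in $[0,1]$ at distance at least $d$. Agents have private locations and public optional preferences, and an agent's utility is her total distance to the facilities that affect her. Let $\rho(d)$ be the optimal approximation ratio for the social utility among randomized mechanisms that are strategyproof in expectation. Han, Liu and Fang gave the bounds $14/13$ and $2$. We prove that $\rho(d)=\frac32-\Theta(\sqrt{1-d})$ on the whole range $d\in[0,1]$, and we determine the leading coefficient as $d\to1$:
$$\rho(d)=\frac32-\frac{\sqrt3}{2}\sqrt{1-d}+O(1-d).$$
For $d\ge3/4$ our upper bound is explicit, and it equals $54/37<1.46$ for $3/4\le d\le107/108$. For $d<3/4$ it is an absolute constant below $3/2$, which we do not compute.

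**Keywords:** Obnoxious facility location · Randomized mechanism · Strategyproofness · Optional preferences · Minimum distance

## 1 Introduction

A planner who sites an unwelcome facility often has to rely on residents to say where they are. A resident may lie if doing so pushes the facility away from her. Following Procaccia and Tennenholtz [10], one therefore looks for strategyproof mechanisms, which make lying unprofitable without using money, and compares their outcomes with the optimum in the worst case.

We consider the model of Han, Liu and Fang [5], which has two obnoxious facilities, optional preferences and a minimum distance $d$. Think of a landfill and a livestock market along a road. Some residents mind only one of them and others mind both, while sanitary rules keep the two apart. We ask how the best achievable ratio depends on $d$.

### 1.1 Our Results

Write $r=1-d$ for the slack in the distance constraint. Our main result (Theorem 6) is that the optimal randomized ratio is $3/2-\Theta(\sqrt r)$ for all $r\in[0,1]$, and $3/2-\sqrt{3r}/2+O(r)$ as $r\to0$. In particular, $d=1$ is the only distance at which $3/2$ cannot be beaten. Strategyproofness is in expectation throughout, and we do not claim group strategyproofness.

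Section 3 treats the special setting $d\ge3/4$. The idea is to use the slack as a budget for payments. An agent who reports a strong preference gets more influence, and she pays for it by having her facility moved slightly inward. A budget of $r$ buys an improvement of order $\sqrt r$.

Section 4 treats the general setting. For $d<3/4$ we build a mechanism with an additive guarantee, describe the instances on which that guarantee is nearly tight, and mix in a second mechanism that does well on them. We then prove a lower bound for every $d$, which shows that Section 3 spends the budget optimally to first order.

**Table 1.** Upper bounds (UB) and lower bounds (LB) on $\rho(d)$, where $r=1-d$.

| Range | Earlier bound | This paper |
|---|---|---|
| $0\le d<3/4$ | UB: $2$ [5]; $3/2$ at $d=0$ [2] | UB: a constant below $3/2$ (Theorem 4) |
| $3/4\le d\le107/108$ | UB: $2$ [5] | UB: $54/37$ (Theorem 2) |
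| $107/108\le d\le1$ | UB: $2$ [5] | UB: $9/(6+2\sqrt{3r}-18r)$ (Theorem 2) |
| $0\le d\le1$ | LB: $2/\sqrt3$ [4] | LB: $\frac32-\frac12\sqrt{3r}-\frac32r$ (Theorem 5) |

The new lower bound exceeds $2/\sqrt3$ for $d\ge0.93$.

### 1.2 Related Work

For one obnoxious facility, Cheng et al. [2] gave a deterministic $3$-approximation and a randomized $3/2$-approximation. When $d=0$, these can be applied to each facility separately. Feigenbaum and Sethuraman [4] proved lower bounds of $3$ and $2/\sqrt3$, respectively. Both carry over to every $d$ by letting all agents be affected by the first facility only. Chan et al. [1] studied $L_p$ objectives.

**Facility Location Games with Optional Preferences.** Kanellopoulos and Voudouris [7] considered two obnoxious facilities at candidate locations. With optional preferences, they obtained a tight deterministic ratio of $3$ and randomized bounds of $3/2$ and $2$. Their deterministic mechanism uses the two extreme candidates, so on the candidate multiset $\{0,0,1,1\}$ it is a $3$-approximation in our model for every $d$. Together with [4], this settles the deterministic case, and we therefore study randomized mechanisms. Li et al. [8] considered agents who care only about the nearest facility that affects them.

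**Facility Location Games with Distance Constraints.** Xu et al. [11] studied a minimum distance when every agent is affected by both facilities. Han et al. [5], the work closest to ours, added optional preferences and proved upper bounds of $8$ (deterministic) and $2$ (randomized) for general $d$.

We borrow several ideas. Mechanism 1 uses Myerson's payment identity [9], with offsets in the style of Clarke [3] and with lost utility serving as payment, as in money burning [6]. Merging two opposed types of agents into one vote appears in [4]. The random threshold in Mechanism 2 adapts the Uniform-Statistic mechanism of [7]. Our lower bound integrates a continuum of two-agent deviations of the kind used in [4, 5, 7].

## 2 Preliminaries

Each agent $i$ has a private location $x_i\in[0,1]$. The set $N_j$ of agents affected by facility $F_j$ is public, and every agent lies in $N_1\cup N_2$. Agents in $N_1\cap N_2$ are *shared*, and the others are *exclusive*. An outcome is a pair $\mathbf y\in[0,1]^2$ with $|y_1-y_2|\ge d$. It gives agent $i$ the utility $\sum_{j:i\in N_j}|x_i-y_j|$, and its *social utility* is the sum of these utilities.

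A randomized mechanism maps reports to a distribution over outcomes. It is *strategyproof* if no agent can raise her expected utility by misreporting, whatever the others report. Its *approximation ratio* is the supremum, over instances with any number of agents, of the optimal social utility divided by the mechanism's expected social utility. We write $\rho(d)$ for the infimum of this ratio over strategyproof mechanisms.

Put $r=1-d$, $T=|N_1|+|N_2|$ and $a_j=|N_j|/T$, and abbreviate $a=a_1$, $b=a_2$. A *copy* of $F_j$ is a pair $(i,j)$ with $i\in N_j$, and it has *mass* $1/T$. Let $V(\mathbf y)$ be the social utility divided by $T$, that is, the mean distance from a copy to its facility. Let $V^*$ be its maximum, and let $V(M)$ be its expectation under a mechanism $M$.

The *coin* is the uniform lottery over $(0,1)$ and $(1,0)$. It has value $1/2$, so $1/2\le V^*\le1$.

**Lemma 1.** *One of $(1,0),(1,r),(d,0),(0,1),(r,1),(0,d)$ is optimal.*

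*Proof.* The feasible set is the union of two, possibly degenerate, triangles with these vertices, and $V$ is convex. ∎

## 3 Special Setting

In this section $d\ge3/4$. Set
$$\omega=\min\{\sqrt{3r},\,1/6\},\qquad h(t)=\min\{t,1/2\}.$$

We give each copy a *score* $\xi\in[-1,1]$. An exclusive agent has score $1-2x_i$ if she is in $N_1$, and $2x_i-1$ if she is in $N_2$. The copies $(i,1)$ and $(i,2)$ of a shared agent have scores $+1$ and $-1$, regardless of her report. If $D$ is the mean score, then
$$V(1,0)=\frac{1+D}2,\qquad V(0,1)=\frac{1-D}2.$$
For $\theta\ge0$, let $G^j_\pm(\theta)$ be the mass of the copies of $F_j$ with $\pm\xi>\theta$, and let $G_\pm=G^1_\pm+G^2_\pm$.

**Mechanism 1.** Compute
$$P=\frac12+\frac{G_+(0)-G_-(0)}3+\frac23\int_0^\omega\big(h(G_+(\theta))-h(G_-(\theta))\big)\,d\theta,$$
$$B_j=\frac23\int_0^\omega\theta\sum_{\pm}\big(h(G_\pm(\theta))-h(G^{3-j}_\pm(\theta))\big)\,d\theta\qquad(j=1,2).$$
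Output $(1-B_1,B_2)$ with probability $P$, and $(B_1,1-B_2)$ otherwise.

**Theorem 1.** *Mechanism 1 is feasible and strategyproof.*

*Proof.* We have $|P-\frac12|\le\frac13+\frac\omega3<\frac12$ and $B_j\ge0$. Since $h$ is subadditive on $[0,\infty)$,
$$2h(G_\pm)-h(G^1_\pm)-h(G^2_\pm)\le h(G_\pm)\le\tfrac12 .$$
Hence
$$B_1+B_2\le\omega^2/3\le r,\tag{1}$$
and both outcomes are feasible.

Shared agents have no influence. Fix an exclusive agent in $N_j$ with true score $\xi$, and regard $P$ and $B=B_j$ as functions of her reported score $z$. She does not affect $G^{3-j}_\pm$. Thus there is a function $w\ge0$, vanishing outside $[-\omega,\omega]$, such that
$$P(z)=P(0)+\frac{\operatorname{sgn}z}{3T}+\int_0^zw(\theta)\,d\theta,\qquad B(z)=B(0)+\int_0^z\theta\,w(\theta)\,d\theta .$$
Namely, for $0<\theta\le\omega$, $w(\pm\theta)$ is $2/3$ times the increase in $h(G_\pm(\theta))$ caused by counting her. Her expected utility is
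$$P\,\Big|\frac{1+\xi}2-B\Big|+(1-P)\,\Big|\frac{1-\xi}2-B\Big|,$$
where $B\le1/108$ by (1).

Case 1. $|\xi|\le1/2$. The absolute values can be dropped. Up to a term independent of $z$, her utility is
$$\frac{\xi\operatorname{sgn}z}{3T}+\int_0^z(\xi-\theta)w(\theta)\,d\theta .$$
Both terms are maximized at $z=\xi$.

Case 2. $\xi>1/2$. The truthful report maximizes $P$. A lie that lowers $P$ by $\Delta\ge0$ changes $B$ by at most $\omega\Delta$. Her utility is $1$-Lipschitz in $B$, and its derivative in $P$ is $\min\{\xi,1-2B\}>\omega$. So the lie does not help.

The case $\xi<-1/2$ is symmetric to Case 2. ∎

Let $\tau=2P-1$ and $m=G_-(1/2)$, and let $D'$ be the mean of $\max\{\xi,-1/2\}$. Define
$$g(t)=\tfrac43\big(t-\tfrac12+\omega h(t)\big).$$

**Lemma 2.** *On every instance, $\tau\ge g(D')+\frac49m$.*

*Proof.* Put $f=G_+(0)$. Then $G_-(0)\le1-f$ and
$$D'=\int_0^1G_+-\int_0^{1/2}G_-\le f.$$
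As $h$ is $1$-Lipschitz and $G_+\le f$,
$$\int_0^\omega h(G_+)\ge\omega h(f)-\int_0^1(f-G_+).$$
Therefore
$$\tfrac34\tau\ge f-\tfrac12+\int_0^\omega h(G_+)-\int_0^\omega G_-\ge D'-\tfrac12+\omega h(f)+\int_\omega^{1/2}G_- .$$
Finally, $h(f)\ge h(D')$, and the last integral is at least $m/3$. ∎

**Theorem 2.** *For $d\ge3/4$, the approximation ratio of Mechanism 1 is at most $9/(6+2\omega-6\omega^2)$.*

*Proof.* Denote the mechanism by $M_1$, and let $\kappa=\frac23+\frac29\omega-\frac23\omega^2$, so that $\kappa\le\frac{37}{54}$. We show that $V(M_1)\ge\kappa V^*$. By (1),
$$V(M_1)\ge\frac{1+\tau D}2-\frac{\omega^2}3.\tag{2}$$

Reflecting the interval negates both $\tau$ and $D$. We may thus assume that one of $(1,0),(1,r),(d,0)$ is optimal. In these outcomes an exclusive agent gets at most $\max\{(1+\xi)/2,\,r\}$, and a shared agent gets at most $1+r$. Since $r\le1/4$, it follows that $V^*\le(1+D')/2$. We also have
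$$0\le D'-D=\int_{1/2}^1G_-\le\frac m2,\qquad D'\le\frac14+\frac34D.\tag{3}$$
The last inequality holds because $\max\{\xi,-\frac12\}\le\frac14+\frac34\xi$ on $[-1,1]$.

Case 1. $D<0$. By (3), $V^*\le5/8$. Lemma 2 for the reflected instance gives $-\tau\ge\frac43(|D|-\frac12)$, so $\tau D\ge-1/12$. By (2),
$$V(M_1)\ge\frac12-\frac1{24}-\frac1{108}>\frac{37}{54}\cdot\frac58\ge\kappa V^*.$$

Case 2. $D\ge0$. Lemma 2 gives $\tau D\ge g(D')D+\frac49mD$. We claim that $\tau D\ge g(D')D'$. This is immediate if $g(D')\le0$. Otherwise, (3) gives
$$g(D')\le\tfrac43\big(D'-\tfrac5{12}\big)\le D-\tfrac29\le\tfrac89D.$$
Hence $g(D')(D'-D)\le\frac49mD$, which proves the claim.

Put $e=D'-\frac12$. Substituting the claim into (2) and expanding, we get
$$V(M_1)-\kappa\,\frac{1+D'}2\ \ge\ \frac23e^2+\frac23\omega\Big(D'h(D')-\frac14\Big)-\frac{\omega e}9+\frac{\omega^2}6+\frac{\omega^2e}3 .$$
If $e\ge0$, then $D'h(D')-\frac14=\frac e2$, and the right side is nonnegative. If $e<0$, then $D'h(D')-\frac14\ge e$, and the right side is at least
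$$\frac23e^2+\Big(\frac59+\frac\omega3\Big)\omega e+\frac{\omega^2}6\ \ge\ \frac23\Big(e+\frac\omega2\Big)^2\ \ge\ 0.\qquad∎$$

## 4 General Setting

### 4.1 Randomized Mechanisms

For the upper bound it remains to treat $d<3/4$. We combine the coin with two further mechanisms.

Call an agent *left* if $x_i\le1/2$, and *right* otherwise. Let $\varphi_j$, $\lambda_j$ and $\nu_j$ be the fractions of $N_j$ that are left, that satisfy $x_i<r/2$, and that satisfy $x_i>1-r/2$, respectively. Among the shared agents in $[r/2,1-r/2]$, let $K$ be the left ones and $K'$ the right ones. Put
$$\varphi_j^-=\varphi_j-|K|/|N_j|,\qquad \varphi_j^+=\varphi_j+|K'|/|N_j| .$$
If $N_j$ is empty, we compute its fractions from a dummy exclusive agent at $1/2$ and keep $a_j=0$.

**Mechanism 2.** Choose $j$ with probability $a_j$, let $k=3-j$, and draw $U$ uniformly from $(0,1)$.

- If $U<\varphi_j$, set $y_j=1$. Set $y_k=r$ if $1-\lambda_k<U<\varphi_j^-$, and $y_k=0$ otherwise.
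- If $U\ge\varphi_j$, set $y_j=0$. Set $y_k=d$ if $\varphi_j^+<U<\nu_k$, and $y_k=1$ otherwise.

**Mechanism 3.** Let $\eta=1/10$, and choose a copy $(i,j)$ uniformly at random.

- If $|x_i-\frac12|\le\eta$, or if $d>\eta$ and $i$ is shared, output the coin.
- Otherwise, set $y_j=1-\eta$ if $i$ is left, and $y_j=\eta$ if $i$ is right. Place the other facility at a uniformly random endpoint if $d\le\eta$, and at the endpoint farther from $y_j$ if $d>\eta$.

We denote these mechanisms by $M_2$ and $M_3$.

**Theorem 3.** *For $d<3/4$, Mechanisms 2 and 3 are feasible and strategyproof.*

*Proof.* Mechanism 2 uses only the outcomes of Lemma 1. Fix $j$ and $U$, and define
$$\delta(x)=|x-r|-x=\max\{r-2x,-r\}.$$
An agent at $x$ gains $\delta(x)$ when her facility moves from $0$ to $r$. This gain is positive exactly when $x<r/2$. She gains $\delta(1-x)$ when it moves from $1$ to $d$.

An exclusive agent in $N_j$ affects $y_j$ only through $\varphi_j$, and her truthful report favors the endpoint she prefers. An exclusive agent in $N_k$ cannot change which branch applies. Within a branch she affects $y_k$ only through $\lambda_k$ or $\nu_k$, and her truthful report favors the position she prefers. A shared agent at $x$ has utility
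$$1+\delta(x)\,\mathbf 1[1-\lambda_k<U<\varphi_j^-]+\delta(1-x)\,\mathbf 1[\varphi_j^+<U<\nu_k].$$
The first indicator depends on her report only through whether it is below $r/2$, and is weakly larger if it is. The second behaves in the same way for reports above $1-r/2$. So the truthful report maximizes both terms.

In Mechanism 3, the facilities are at distance at least $\eta$ if $d\le\eta$, and at least $1-\eta>d$ otherwise. Only the chosen agent has influence. Whenever she does, $F_j$ is placed according to her favorite among $\eta$, $1-\eta$ and a random endpoint. The other facility either does not affect her or gives her expected distance $1/2$ under every report. ∎

We next describe the distribution of $M_2$. Reflecting the interval if necessary, assume that $\varphi_1+\varphi_2\ge1$. Reflection changes the mechanism only in the side assigned to agents at exactly $1/2$, and our analysis is valid under either convention. Now $\nu_k\le1-\varphi_k\le\varphi_j^+$, so the second branch always sets $y_k=1$.

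Divide the copies into three classes. Class I contains those with $x_i<r/2$, class II the other left copies, and class III the right copies. Then *transfer* a fraction $\zeta$ of both copies of every agent in $K$ from class II to class III. Here $\zeta$ is the largest number in $[0,1]$ for which
$$\alpha=\varphi_1-\zeta|K|/|N_1|\quad\text{and}\quad\beta=\varphi_2-\zeta|K|/|N_2|$$
satisfy $\alpha+\beta\ge1$. The transfer is only an accounting device. With $\alpha'=\lambda_1$ and $\beta'=\lambda_2$, the classes have proportions $(\alpha',\alpha-\alpha',1-\alpha)$ in $N_1$ and $(\beta',\beta-\beta',1-\beta)$ in $N_2$.

Write $(\cdot)^+$ for the positive part, and put
$$\pi=a\alpha+b(1-\beta),\qquad q=1-\pi=a(1-\alpha)+b\beta,$$
$$s=(\alpha'+\beta-1)^+,\qquad t=(\alpha+\beta'-1)^+ .$$
Then $M_2$ outputs
$$(1,r),\ (1,0),\ (r,1),\ (0,1)\quad\text{with probabilities}\quad at,\ \ \pi-at,\ \ bs,\ \ q-bs.\tag{4}$$
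To see this, note first that $\pi$ does not depend on $\zeta$. If $\zeta=1$, then $(\alpha,\beta)=(\varphi_1^-,\varphi_2^-)$, and (4) follows from the definition. If $\zeta<1$, then $\alpha+\beta=1$, $\alpha'\le\varphi_1^-\le\alpha$ and $\beta'\le\varphi_2^-\le\beta$. Hence $s=t=0$, and the condition for setting $y_k=r$ never holds.

**Proposition 1.** *With this notation,*
$$V^*-V(M_2)\le\tfrac14-r\Big(a^2\big(\alpha-\tfrac12\big)^2+b^2\big(\beta-\tfrac12\big)^2\Big).$$

The proof is in the appendix.

**Proposition 2.** *There is an absolute constant $\varepsilon\in(0,1/3]$ such that, for every $d<3/4$, every instance with $V^*-V(M_2)>\frac14-\varepsilon$ satisfies $V(M_3)\ge\frac12+\frac1{40}$.*

*Proof.* Otherwise there is a sequence of instances, with varying $d<3/4$, along which $V^*-V(M_2)\to\frac14$ and $V(M_3)<\frac12+\frac1{40}$. Mechanism 3 is symmetric under reflection, so we may use the notation above. Choose an optimum $\mathbf y^*$ from Lemma 1. Pass to a subsequence on which $a$ converges, $\mathbf y^*\to\mathbf e$, and either $d\le\eta$ throughout or $d>\eta$ throughout. Call $j$ *major* if $\lim a_j>0$.

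Since $r>1/4$, Proposition 1 gives $a(\alpha-\frac12)\to0$ and $b(\beta-\frac12)\to0$. Thus $\pi\to\frac12$. Since $s,t\le\alpha+\beta-1$, we also have $ab(s+t)\to0$. By (4), $V(M_2)$ differs from $\pi V(1,0)+qV(0,1)$ by at most $ab(s+t)$. Hence $V(M_2)\to\frac12$ and $V^*\to\frac34$.

Define the *value* of a copy as its distance to its facility in $\mathbf y^*$, except that a transferred portion receives half of its agent's total utility. The mean value is still $V^*$. Transferred portions have value at most $1/2$, because an agent in $K$ gets at most $1$ in each outcome of Lemma 1.

If $y_j^*>1/2$, call the class III copies of $F_j$ *low*. If $y_j^*\le1/2$, call its class I and II copies low. Call the remaining copies *high*. Low copies have value at most $1/2$, and high copies have value at most $1$. For each $j$, both kinds have mass $a_j/2+o(1)$.

The mean value tends to $3/4$. By Markov's inequality, we can discard mass $o(1)$ so that all remaining low copies have value $\frac12-o(1)$ and all remaining high copies have value $1-o(1)$. We also discard the copies of a facility that is not major. For each major $j$, it follows that $e_j$ is an endpoint and that, among the remaining copies of $F_j$:

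- high copies are not transferred, and lie at $1-e_j+o(1)$;
- low copies either are transferred or lie at $\frac12+o(1)$.

Transferred copies belong to shared agents within $d/2$ of $1/2$. So $M_3$ eventually outputs the coin whenever it chooses a remaining low copy.

Case 1. $d\le\eta$. For major $j$, the mean distance from $N_j$ to $e_j$ is at least $\frac34-\frac\eta4-o(1)$. A remaining high copy places $F_j$ at distance $\eta$ from $e_j$, and the other facility at a random endpoint. This lottery has value at least $\frac12+a_j(\frac14-\frac54\eta)-o(1)=\frac12+\frac{a_j}8-o(1)$. Therefore
$$V(M_3)\ge\frac12+\frac{a^2+b^2}{16}-o(1)\ge\frac12+\frac1{32}-o(1).$$

Case 2. $d>\eta$. If both indices are major, then $e_1$ and $e_2$ are opposite endpoints. If only $j$ is major, redefine $e_{3-j}=1-e_j$. In either case $V(\mathbf e)\to\frac34$.

The high copies of shared agents have mass $o(1)$. This is clear if only one index is major. If both are, then the twin of a remaining high copy has value $o(1)$ and so was discarded. Every other remaining high copy makes $M_3$ output an outcome within $\eta$ of $\mathbf e$. Therefore
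$$V(M_3)\ge\frac12+\frac12\Big(\frac14-\eta\Big)-o(1).$$

Both cases contradict $V(M_3)<\frac12+\frac1{40}$. ∎

**Mechanism 4.** With $\varepsilon$ as in Proposition 2, run Mechanism 2 with probability $2/3$, Mechanism 3 with probability $\varepsilon$, and the coin with probability $1/3-\varepsilon$.

**Theorem 4.** *For every $d<3/4$, Mechanism 4 is strategyproof and has approximation ratio at most $(\frac23+\frac\varepsilon{40})^{-1}<\frac32$.*

*Proof.* The mixing probabilities are fixed, so strategyproofness follows from Theorem 3. Denote the mechanism by $M_4$, and let $R=V^*-V(M_2)$. Then
$$V(M_4)-\tfrac23V^*=\tfrac23\big(\tfrac14-R\big)+\varepsilon\big(V(M_3)-\tfrac12\big).$$
If $R\le\frac14-\varepsilon$, this is at least $\frac23\varepsilon-\frac12\varepsilon>\frac\varepsilon{40}$. Otherwise it is at least $\frac\varepsilon{40}$ by Propositions 1 and 2. The theorem follows because $V^*\le1$. ∎

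### 4.2 Lower Bound

The next proof shows that beating $3/2$ forces each of two agents to pay through an inward displacement of her facility. The two payments must fit into the slack.

**Theorem 5.** *For every $d\in[0,1]$, every randomized strategyproof mechanism has approximation ratio at least $\frac32-\frac12\sqrt{3r}-\frac32r$, even with two agents.*

*Proof.* Let $\gamma\ge1$ be the ratio of the mechanism. We may assume that $\gamma\le3/2$ and $r<1/2$, since otherwise the claim is trivial. Put $L=3-2\gamma(1+r)$, so that $L\le1-2r$. It suffices to prove
$$L\le\sqrt{2\gamma r},\tag{5}$$
because then $3-2\gamma\le2\gamma r+\sqrt{2\gamma r}\le3r+\sqrt{3r}$. Assume that $L>0$.

Every outcome has one facility in $[0,r]$ and the other in $[1-r,1]$. Let $\sigma_j=1$ if $F_j$ is the left facility, and $\sigma_j=-1$ otherwise. Let $B_j$ be the distance from $F_j$ to the nearer endpoint. Then $\sigma_1+\sigma_2=0$ and $B_1+B_2\le r$.

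Take two agents, with agent $j$ affected only by $F_j$. Fix $j$. For $z\in[0,L]$, consider the profile in which agent $j$ is at $(1-z)/2$ and the other agent is at $0$. As $(1-z)/2\in[r,1/2]$, the utility of agent $j$ in any outcome is
$$\frac{1-\sigma_jz}2-B_j .$$
The other agent gets at most $(1+\sigma_j)/2+r$. Let $S(z)=\mathbb E[\sigma_j]$ at this profile, and let $W(z)$ be the expected utility of agent $j$. The optimal social utility is at least $(3-z)/2$, so
$$1+\frac{(1-z)S(z)}2+r\ \ge\ \frac{3-z}{2\gamma}.$$
This rearranges to $(1-z)S(z)\ge(L-z)/\gamma$. Hence $S(z)\ge(L-z)/\gamma$ for $0\le z<L$.

Strategyproofness gives $W(z')\ge W(z)-(z'-z)S(z)/2$ for all $z,z'\in[0,L]$. Thus $W$ is convex and Lipschitz, with derivative $-S/2$ almost everywhere. Since $W(0)\le1/2$,
$$W(L)\le\frac12-\frac12\int_0^L\frac{L-z}\gamma\,dz=\frac12-\frac{L^2}{4\gamma}.$$

Let $\mathbb E_0$ denote expectation when both agents report $0$. Agent $j$ at $(1-L)/2$ can report $0$, so
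$$W(L)\ge\frac12-\frac L2\,\mathbb E_0[\sigma_j]-\mathbb E_0[B_j].$$
Combining the last two inequalities and summing over $j=1,2$ gives $L^2/(2\gamma)\le\mathbb E_0[B_1+B_2]\le r$, which is (5). ∎

Theorems 1, 2, 4 and 5 together give our main result.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for every $d\in[0,1]$,*
$$\frac32-C\sqrt{1-d}\ \le\ \rho(d)\ \le\ \frac32-c\sqrt{1-d}.$$
*Moreover, $\rho(d)=\frac32-\frac{\sqrt3}2\sqrt{1-d}+O(1-d)$ as $d\to1$.*

*Proof.* The lower bound follows from Theorem 5 and $r\le\sqrt r$. For $d<3/4$, the upper bound follows from Theorem 4. For $d\ge3/4$ we have $\sqrt r/3\le\omega\le1/6$, so Theorems 1 and 2 give
$$\rho(d)\le\frac{3/2}{1+\omega/3-\omega^2}\le\frac{3/2}{1+\sqrt r/18}.$$
For $r\le1/108$ we have $\omega=\sqrt{3r}$, and the middle expression equals $\frac32-\frac12\sqrt{3r}+O(r)$. This matches Theorem 5. ∎

## 5 Conclusions and Future Work

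The optimal randomized ratio falls below $3/2$ by an amount of order $\sqrt{1-d}$, and the coefficient tends to $\sqrt3/2$ as $d\to1$. The exact value of $\rho(d)$ for $d<1$ is not determined here. A good explicit bound for $0<d<3/4$ is a natural next step, since our constant in that range comes from a limiting argument. It would also be interesting to know whether group strategyproof mechanisms can profit from the slack in the same way.

## A Appendix

**Proof of Proposition 1.** Extend $V$ to all of $[0,1]^2$ by the same formula. By convexity, $V(0,d)\le\max\{V(0,0),V(0,1)\}$, and likewise for $(d,0)$. The notation is symmetric in the two facilities. By Lemma 1, it therefore suffices to bound $V(\mathbf z)-V(M_2)$ for the three targets $\mathbf z=(0,0)$, $(1,0)$ and $(1,r)$.

Put $X=bs$, $Y=at$ and $\mu=\min\{r,1-r\}$. Then $X\le q$ and $Y\le\pi$. By (4),
$$\mathbb E|x-y_1|=x+\pi(1-2x)+X\delta(x),\qquad \mathbb E|x-y_2|=x+q(1-2x)+Y\delta(x).$$
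The *loss* of a copy of $F_j$ at $x$ is $|x-z_j|-\mathbb E|x-y_j|$. The following table bounds it from above on each class.

| Target | Loss | I: $[0,\frac r2]$ | II: $[\frac r2,\frac12]$ | III: $[\frac12,1]$ |
|---|---|---|---|---|
| $z_1=1$ | $q(1-2x)-X\delta(x)$ | $q-Xr$ | $q(1-r)$ | $X\mu$ |
| $z_1=0$ | $-\pi(1-2x)-X\delta(x)$ | $0$ | $X$ | $\pi+X$ |
| $z_2=0$ | $-q(1-2x)-Y\delta(x)$ | $-q(1-r)$ | $Y\mu$ | $q+Yr$ |
| $z_2=r$ | $(1-Y)\delta(x)-q(1-2x)$ | $(1-Y)r-q$ | $-q\mu$ | $q(1-r)$ |

The first loss is nonincreasing, the next two are nondecreasing, and the last is convex. So each entry can be checked at the endpoints of its interval, using $1-Y\ge q$ and
$$\delta(0)=r,\qquad\delta(r/2)=0,\qquad\delta(1/2)=-\mu,\qquad\delta(1)=-r.$$

The two transferred copies of an agent jointly satisfy the sum of the class III bounds:

- For $(0,0)$, the class III entries dominate the class II entries.
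- For $(1,0)$, their total loss is $-(X+Y)\delta(x)\le(X+Y)\mu\le X\mu+q+Yr$.
- For $(1,r)$, their total loss is $(1-X-Y)\delta(x)\le0$.

We may thus sum the table entries with the class masses. After substituting the definitions of $\pi,q,X,Y$, we collect the coefficients of $a^2$, $b^2$ and $ab$. Write
$$\bar\alpha=\alpha-\tfrac12,\qquad\bar\beta=\beta-\tfrac12,\qquad H=\alpha\beta+(1-\alpha)(1-\beta)=\tfrac12+2\bar\alpha\bar\beta .$$

Case 1. $\mathbf z=(0,0)$. The total loss is at most
$$a^2\alpha(1-\alpha)+b^2\beta(1-\beta)+ab\big[2(1-\alpha)(1-\beta)+(1-\alpha')s+(1-\beta')t\big].$$
We claim that $(1-\alpha)(1-\beta)+(1-\alpha')s\le\frac14$. If $s=0$, this follows from $1-\beta\le\alpha$. If $s>0$, the left side is at most $(1-\alpha')(1-\beta+s)=(1-\alpha')\alpha'$. The same argument applies with $(1-\beta')t$. So the bracket is at most $\frac12$, and the total loss is at most $\frac14-a^2\bar\alpha^2-b^2\bar\beta^2$, as required.

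In the other two cases we show that the coefficients of $a^2$ and $b^2$ are at most $\alpha(1-\alpha)$ and $\beta(1-\beta)$, and that the coefficient of $ab$ is $(1-r)\Gamma_0+r\Gamma_1+\mu\Gamma_2$ with
$$\Gamma_0\le H,\qquad\Gamma_1\le\tfrac12,\qquad\Gamma_0+\Gamma_1+\Gamma_2\le H+\tfrac12.\tag{6}$$
This suffices. Indeed, the coefficient of $ab$ then equals
$$(1-r-\mu)\Gamma_0+(r-\mu)\Gamma_1+\mu(\Gamma_0+\Gamma_1+\Gamma_2)\le(1-r)H+\tfrac r2,$$
so the total loss is at most
$$\tfrac14-(1-r)(a\bar\alpha-b\bar\beta)^2-r(a^2\bar\alpha^2+b^2\bar\beta^2).$$

Case 2. $\mathbf z=(1,0)$. The coefficient of $a^2$ is $(1-\alpha)(\alpha'+(1-r)(\alpha-\alpha'))\le\alpha(1-\alpha)$. The coefficient of $b^2$ is $\beta(1-\beta-(1-r)\beta')\le\beta(1-\beta)$. Further,
$$\Gamma_0=H-(1-\alpha)\beta',\qquad\Gamma_1=\alpha'(\beta-s)+(1-\beta)(1-\alpha+t),$$
$$\Gamma_2=(1-\alpha)s+(\beta-\beta')t .$$
Let $p=\max\{\alpha',1-\beta\}=1-\beta+s$. Then $p\le\alpha$ and $\alpha'(\beta-s)\le p(1-p)\le\frac14$. Also $1-\alpha+t=\max\{1-\alpha,\beta'\}\le\beta$. Hence $\Gamma_1\le\frac12$. Next,
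$$\Gamma_0+\Gamma_1+\Gamma_2-H\le p(1-p)+(1-\alpha)p+(1-\beta')t-(1-\alpha)\beta'.$$
If $t=0$, the right side is at most $2p(1-p)\le\frac12$. If $t>0$, it equals
$$p(1-p)+\beta'(1-\beta')-(1-\alpha)(1-p)\le\tfrac12 .$$
Thus (6) holds.

Case 3. $\mathbf z=(1,r)$. The coefficient of $a^2$ is as in Case 2. Write $(1-Y)r-q=r(\pi-Y)-(1-r)q$. The coefficient of $b^2$ is then
$$r\beta'(1-\beta)+(1-r)\beta(1-\beta-\beta')-\mu\beta(\beta-\beta')\le\beta(1-\beta).$$
Here $\Gamma_0$ is as in Case 2, while
$$\Gamma_1=\alpha'(\beta-s)+\beta'(\alpha-t),\qquad\Gamma_2=(1-\alpha)(s-\beta+\beta').$$
Since $\beta-s\le1-\alpha'$ and $\alpha-t\le1-\beta'$, we have $\Gamma_1\le\frac12$. Finally,
$$\Gamma_0+\Gamma_1+\Gamma_2=H+\Gamma_1-(1-\alpha)(\beta-s)\le H+\tfrac12 .$$
Thus (6) holds in this case too. ∎
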